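\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cev}[1]{\overleftarrow{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Change-of-Measure Theorem\\ for Denoising Markov Models}
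\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising Markov models generate samples by running an estimate of the time reversal of a noising process. The main theorem of Ren, Rotskoff, and Ying obtains the estimated process from the true one by a change of measure and identifies the training loss with the KL divergence between the two. Their proof relies on a general time-reversal theorem and a general Girsanov-type theorem. We give a short, self-contained proof that quotes neither. The forward and backward expressions for the estimated generator are the two one-sided limits of a single difference quotient, and the same is true of the loss. By an elementary counting argument, such limits agree at all but countably many times. Dynkin's formula and the product rule then complete the proof.
\end{abstract}

\section{Introduction}

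Continuous and discrete diffusion models \citep{song2021,campbell2022} corrupt data with a Markov process and learn to undo the corruption. \citet{benton2024} placed both in the class of \emph{denoising Markov models}, and derived a likelihood bound from an auxiliary process, the Feynman--Kac formula, and Girsanov's theorem. \citet{ren2026} gave an exact statement on path space. Suppose that the forward process has law $\P$, generator $\gL_t$, and densities $p_t$, and that the backward dynamics are built from an estimate $\varphi_t=\eta_tp_t$. Their main theorem (Theorem~3.6, in detail Theorem~A.29 and Corollary~A.30) provides a measure $\Q$, equivalent to $\P$, under which the reversed process follows the estimated dynamics, and for which
\begin{equation}\label{eq:main}
\KL(\P\|\Q)=\E\left[\int_0^T\big(\eta_t\gL_t\eta_t^{-1}+\gL_t\log\eta_t\big)(x_t)\,\dif t\right]=:\mathfrak L[\eta].
\end{equation}

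Their argument combines the time-reversal theory of \citet{cattiaux2023} with the exponential change of measure of \citet{palmowski2002}, or alternatively with the generalized Doob's $h$-transform of \citet{chetrite2015}. Related identities have appeared since. \citet{he2026} obtain a Crooks fluctuation theorem on general state spaces, which gives the same density up to the choice of initial law, again by way of the $h$-transform. \citet{casado2026} derive the path-space divergence for finite state spaces, where a direct expansion of the transition probabilities is available. Our purpose is to give an elementary proof of the general theorem.

\subsection{Contributions}

\begin{itemize}
\item We replace time-reversal theory by the two difference quotients in Figure~\ref{fig:roadmap}. Their one-sided limits are read off from the definition of a generator, and a four-line lemma shows that they agree.
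\item We deduce the whole theorem, namely the existence and equivalence of $\Q$, the Markov property and generator under $\Q$, and the identity \eqref{eq:main}. The error bounds of \citet{ren2026} follow.
\end{itemize}

The individual tools are classical. Forward and backward derivatives, and the idea of comparing them through two-time correlations, go back to \citet{nelson1967}. The counting lemma is a special case of a theorem of \citet{blumberg1930}, and is the argument by which one shows that a function has only countably many corners. The exponential weight and its treatment by the product rule are those of \citet{kunita1969} and \citet{palmowski2002}; we write out the few lines needed. Our form of Dynkin's formula is close to \citet[Proposition~2.10]{leonard2011}. What we add is the choice of the two quotients and the use of the counting lemma to reverse time.

\begin{figure}[t]
\centering\small
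\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
& Limit as $s\uparrow t$ & Increment & Limit as $t\downarrow s$\\
\midrule
Generator & $g\,\big(\cev\gL(\eta f)-f\cev\gL\eta\big)$ & $\eta_s(x_s)\big(f(x_s)-f(x_t)\big)g(x_t)$ & $g\,\eta\,\gK f$\\
Loss & $\eta^{-1}\cev\gL\eta-\cev\gL\log\eta$ & $\rho-1-\log\rho$ & $\eta\gL\eta^{-1}+\gL\log\eta$\\
\bottomrule
\end{tabular}
\caption{\textbf{Roadmap of the proof.} Here $\rho=\eta_s(x_s)/\eta_t(x_t)$. The mean of each increment, divided by $t-s$, tends to the mean of the entry on either side. The change of measure produces the left entries, and the theorem is stated with the right ones.}
\label{fig:roadmap}
\end{figure}

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and compares the proof with the earlier one. Section~\ref{sec:examples} evaluates the quotients for diffusions and jump processes, and Section~\ref{sec:discussion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

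\section{Preliminaries}\label{sec:prelim}

In this section, we set up the notation and state the hypotheses in the form in which they are used.

\subsection{Problem Setting and Notations}

Let $E$ be a locally compact Hausdorff space with a countable base, let $\mu$ be a Radon measure on $E$, and write $\ip{f,g}=\int fg\,\dif\mu$. The \emph{forward process} $(x_t)_{t\in[0,T]}$ is a c\`adl\`ag Markov process under $\P$, with strictly positive densities $p_t$, and $x_{t^-}=x_t$ almost surely for each fixed $t$. The \emph{backward process} is $\cev x_t=x_{(T-t)^-}$, with $\cev x_T=x_0$. It is c\`adl\`ag and Markov, and $(\cev\gF_t)$ denotes its completed natural filtration. Expectations are under $\P$ unless indicated.

The transition functions of both processes are taken jointly measurable, and $\gL_t$ and $\cev\gL_t$ are their right generators. Thus $\gL_tf$ is the uniform limit of $h^{-1}(U_{t+h,t}f-f)$ as $h\downarrow0$, where $U_{t,s}f(x)=\E[f(x_t)\mid x_s=x]$.

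A process $X$ \emph{has drift} $a$ if $X_t-\int_0^ta_s\,\dif s$ is a local martingale for $(\cev\gF_t)$. We say that $\cev x$ is \emph{governed by} $\gK_t$ under a given measure if $f(\cev x_t)$ has drift $\gK_tf(\cev x_t)$ for every test function $f$. This is the notion of extended generator, which is the sense in which \citet{ren2026} obtain their conclusion from \citet{palmowski2002}. Remark~\ref{rem:right} treats the right generator.

\subsection{Assumptions}

\begin{assumption}[Test Functions]\label{ass:U}
An algebra $\gU\subset C_b(E)$ contains the constants and lies in the domain of every $\gL_t$ and $\cev\gL_t$. It separates $L^1(\mu)$, meaning that $\ip{\psi,g}=0$ for all $g\in\gU$ forces $\psi=0$. Moreover, $\E\int_0^T|\cev\gL_tf(\cev x_t)|\,\dif t<\infty$ for all $f\in\gU$.
\end{assumption}

The adjoint $\gL_t^*\psi$, when it exists, is the integrable function with $\ip{\gL_t^*\psi,g}=\ip{\psi,\gL_tg}$ for all $g\in\gU$. Since $L^1(\mu)$ is separable, $\gU$ has a countable weak-$*$ dense subset $\gU_0$, which still separates $L^1(\mu)$.

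\begin{assumption}[Estimated Backward Generator]\label{ass:K}
There are functions $\varphi_t>0$ such that, for all $f\in\gU$, the adjoint $\gL_t^*(\varphi_tf)$ exists and
\begin{equation}\label{eq:K}
\varphi_t\gK_{T-t}f=\gL_t^*(\varphi_tf)-f\gL_t^*\varphi_t .
\end{equation}
\end{assumption}

\begin{assumption}[Density Ratio]\label{ass:eta}
Let $\eta_t=\varphi_t/p_t$. The functions $\eta,\eta^{-1},\partial_t\eta$ are bounded and continuous on $[0,T]\times E$, the functions $\eta_t,\eta_t^{-1},\log\eta_t$ belong to $\gU$, and $\sup_{t,x}\cev\gL_{T-t}\eta_t(x)<\infty$.
\end{assumption}

\begin{remark}[Relation to the Original Hypotheses]
These conditions are taken from Assumptions A.16, A.18, A.20, A.21, A.24, and A.25 of \citet{ren2026}, with ``separable'' given its usual meaning in Feller theory. Their density assumption on $\gU$ gives the separation property. Their Feller assumption excludes jumps at fixed times: for $f,g\in C_0(E)$, strong continuity gives
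\[
\E[f(x_{t^-})g(x_t)]=\lim_{h\downarrow0}\E[(f\,U_{t,t-h}g)(x_{t-h})]=\E[(fg)(x_{t^-})].
\]
They phrase the conditions on $\partial_t\eta$ and $\cev\gL\eta$ one variable at a time, and we have made explicit the uniformity on which their proof relies. The proof of their Proposition~A.12 takes the time derivative to be continuous in the supremum norm, which implies our condition on $\partial_t\eta$. The bound on $\cev\gL_{T-t}\eta_t$ is automatic for fixed $t$, so it has content only as a bound uniform in $t$. We make no use of their conditions on transition densities, on the integrability of $\gL_tf$, or on the membership of $\partial_t\eta_t$ in $\gU$.
\end{remark}

\section{Denoising Markov Models}\label{sec:main}

In this section, we introduce the one-sided derivatives, use them to pass between the two directions of time, and state the change-of-measure theorem. Assumptions \ref{ass:U}--\ref{ass:eta} are in force throughout.

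\subsection{Mathematical Background}

Call $f:[0,T]\times E\to\R$ \emph{regular} if $f$ and $\partial_tf$ are bounded and continuous and each $f_t$ lies in $\gU$. The regular functions form an algebra containing $\gU$, $\eta$, $\eta^{-1}$, and $\log\eta$. Put
\[
(\gD^+f)_t=\partial_tf_t+\gL_tf_t,\qquad (\gD^-f)_t=-\partial_tf_t+\cev\gL_{T-t}f_t .
\]
For any function of time and state, abbreviate $f[t]=f_t(x_t)$. The definition of the generators says that, for regular $f$, in $L^1(\P)$ as $h\downarrow0$,
\begin{equation}\label{eq:nelson}
\begin{aligned}
h^{-1}\E\big[f[t+h]-f[t]\,\big|\,x_s,\ s\le t\big]&\to(\gD^+f)[t],\\
h^{-1}\E\big[f[t-h]-f[t]\,\big|\,x_s,\ s\ge t\big]&\to(\gD^-f)[t].
\end{aligned}
\end{equation}
Indeed, the part $f_t(x_{t\pm h})-f_t(x_t)$ of the increment yields the generator, while $h^{-1}(f_{t\pm h}-f_t)(x_{t\pm h})\to\pm\partial_tf_t(x_t)$ boundedly and almost surely.

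The two directions are linked by the following fact, which requires no regularity of $\Phi$.

\begin{lemma}[One-Sided Limits, \citealp{blumberg1930}]\label{lem:count}
Let $\Phi(s,t)$ be a real function of $0\le s<t\le T$ such that $\alpha(t)=\lim_{s\uparrow t}\Phi(s,t)$ and $\beta(t)=\lim_{u\downarrow t}\Phi(t,u)$ exist for all $t\in(0,T)$. Then $\alpha=\beta$ outside a countable set.
\end{lemma}

\subsection{Time-Reversal by Two Quotients}

Applying Lemma~\ref{lem:count} to the two rows of Figure~\ref{fig:roadmap} gives everything we need about time reversal.

\begin{lemma}[Two Quotients]\label{lem:two}
Let $f\in\gU$. For all but countably many $t$,
\begin{align}
\eta_t\gK_{T-t}f&=\big(\gD^-(\eta f)-f\gD^-\eta\big)_t\quad\mu\text{-a.e.},\label{eq:gen}\\
\E\big(\eta^{-1}\gD^-\eta-\gD^-\log\eta\big)[t]&=\E\big(\eta\gD^+\eta^{-1}+\gD^+\log\eta\big)[t].\label{eq:loss}
\end{align}
Both integrands in \eqref{eq:loss} are almost surely nonnegative.
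\end{lemma}

The time derivatives cancel in each of these expressions, so $\gD^+$ and $\gD^-$ may be replaced there by $\gL_t$ and $\cev\gL_{T-t}$. Equation~\eqref{eq:K} defines $\gK_tf$ only $\mu$-a.e., and we use the jointly measurable version supplied by \eqref{eq:gen}. For $\eta\equiv1$, equation~\eqref{eq:gen} is the usual formula for the backward generator.

\subsection{Change of Measure}

\begin{theorem}[Change of Measure, \citealp{ren2026}]\label{thm:main}
Let
\[
Z_t=\frac{\eta_{T-t}(\cev x_t)}{\eta_T(\cev x_0)}\exp\left(-\int_0^t(\eta^{-1}\gD^-\eta)_{T-s}(\cev x_s)\,\dif s\right).
\]
Then $\dif\Q=Z_T\,\dif\P$ defines a probability measure equivalent to $\P$, with density $Z_t$ on $\cev\gF_t$. Under $\Q$, the process $\cev x$ is Markov, starts from $p_T$, and is governed by $\gK_t$. For each $t\in[0,T]$,
\begin{equation}\label{eq:KL}
\begin{aligned}
\KL\big(\P|_{\cev\gF_t}\,\big\|\,\Q|_{\cev\gF_t}\big)
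&=\E\int_{T-t}^T\big(\eta_s^{-1}\cev\gL_{T-s}\eta_s-\cev\gL_{T-s}\log\eta_s\big)(x_s)\,\dif s\\
&=\E\int_{T-t}^T\big(\eta_s\gL_s\eta_s^{-1}+\gL_s\log\eta_s\big)(x_s)\,\dif s<\infty .
\end{aligned}
\end{equation}
In particular, $\KL(\P\|\Q)=\mathfrak L[\eta]$.
\end{theorem}

The \emph{estimated backward process} starts from a density $q_0$ and moves with the transitions $q_{t|s}$ of $\Q$. When the martingale problem for $\gK_t$ is well posed, this is its only solution. Write $q_T$ for its terminal law. The theorem yields Corollary~3.7 and Theorem~3.11 of \citet{ren2026} by their data-processing argument.

\begin{corollary}[Error Bounds]\label{cor:error}
We have $\KL(p_0\|q_T)\le\KL(p_T\|q_0)+\mathfrak L[\eta]$. Suppose further that a Markov scheme started from $q_0$ takes $T/\kappa$ steps of length $\kappa$, and that its transitions satisfy
\[
\E\log\frac{q_{t+\kappa|t}(\cev x_{t+\kappa}\mid\cev x_t)}{\widehat q_{t+\kappa|t}(\cev x_{t+\kappa}\mid\cev x_t)}\le C\kappa^{1+r},\qquad t=0,\kappa,\dots,T-\kappa .
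\]
Then its terminal law obeys $\KL(p_0\|\widehat q_T)\le\KL(p_T\|q_0)+\mathfrak L[\eta]+CT\kappa^r$.
\end{corollary}

\begin{remark}[Comparison with \citealp{ren2026}]
The original proof has five stages:
\begin{enumerate}
\item a formula for $\cev\gL_t$, drawn from Theorem~3.17 of \citet{cattiaux2023} (Theorem~A.22);
\item a computation presenting $\gK_t$ as an $h$-transform of $\cev\gL_t$ (Lemma~A.26);
\item a lift of the processes, and of this relation, to space-time (A.9--A.14, A.27, and A.28);
\item two applications of Theorem~4.2 of \citet{palmowski2002}, one for each direction of absolute continuity (Theorem~A.29);
\item an adjoint computation returning the loss to the forward generator (Corollary~A.30).
\end{enumerate}
The shorter route in their Remark~A.31 quotes the $h$-transform theorem in place of the third and fourth stages, and keeps the others. Here Lemma~\ref{lem:two} does the work of the first, second, and fifth stages, including the quoted time-reversal theorem. It involves no integration in time, and hence no martingales or approximation arguments. The third stage disappears, and the fourth is carried out directly with the product rule.
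\end{remark}

\section{Examples}\label{sec:examples}

In this section, we evaluate the forward limits of the quotients in two standard cases, for models that satisfy the assumptions. The proofs do not depend on this section.

\subsection{Diffusion Process}

\paragraph{Forward Process.} Let $\gL_tf=b_t\cdot\nabla f+\frac12D_t:\nabla^2f$ on $\R^d$, with enough smoothness and decay to integrate by parts.

\paragraph{Backward Process.} The first quotient tends to $-\ip{\varphi_t,\,g\gL_tf+\nabla f\cdot D_t\nabla g}$. Moving the derivative off $g$ shows that $\gK_{T-t}$ has diffusion matrix $D_t$ and drift coefficient $-b_t+\nabla\cdot D_t+D_t\nabla\log\varphi_t$.

\paragraph{Loss Function.} The integrand is $\frac12\nabla\log\eta_t\cdot D_t\nabla\log\eta_t$, the squared error of the score. It reflects the leading term $\frac12(\log\rho)^2$ of $\rho-1-\log\rho$.

\subsection{Jump Process with Finite State Space}

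\paragraph{Forward Process.} Let $\lambda_t(y,x)$ be the rate of jumps from $x$ to $y$.

\paragraph{Backward Process.} The first quotient tends to $\sum_{x,y}\varphi_t(x)\lambda_t(y,x)(f(x)-f(y))g(y)$. Hence $\gK_{T-t}$ jumps from $y$ to $x$ at rate $\lambda_t(y,x)\varphi_t(x)/\varphi_t(y)$.

\paragraph{Loss Function.} Each forward jump from $x$ to $y$ contributes $\rho-1-\log\rho$, with $\rho=\eta_t(x)/\eta_t(y)$.

\begin{example}[An Exceptional Time]
The exceptional set in Lemma~\ref{lem:two} can be nonempty. Take two states, $p_t=\varphi_t\equiv\frac12$, and a flip rate equal to $1$ before time $T/2$ and to $2$ from then on. At $t=T/2$, the operators $\gL_t$ and $\gK_{T-t}$ have rate $2$, whereas $\cev\gL_{T-t}$ has rate $1$. Such times do not affect the integrals in Theorem~\ref{thm:main}.
\end{example}

\section{Discussion}\label{sec:discussion}

The proof shows that the loss of a denoising Markov model is the rate at which $\rho-1-\log\rho$ accumulates along the path. This explains why the loss is nonnegative, and why it can be computed from either generator. Like \citet{ren2026}, we assume that the backward generator exists on the test functions and that $\eta$ is bounded above and away from zero. Establishing the existence of the backward generator under weak regularity is a separate problem, which \citet{cattiaux2023} address and our argument does not.

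\appendix
\section{Proofs}\label{app:proofs}

\subsection{Time-Reversal by Two Quotients}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For rational $c$ and $n\ge1$, let $S_{c,n}$ be the set of $t\in(0,T)$ such that $\Phi(s,t)<c<\Phi(t,u)$ for all $s<t<u$ in $[0,T]\cap(t-1/n,t+1/n)$. Two points $t<t'$ of $S_{c,n}$ at distance less than $1/n$ would give $c<\Phi(t,t')<c$. So each $S_{c,n}$ is finite, and these sets cover $\{\alpha<\beta\}$. Replacing $\Phi$ by $-\Phi$ handles $\{\alpha>\beta\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
For $s<t$, write $\Delta k=k[t]-k[s]$. We apply \eqref{eq:nelson} by conditioning on the path after $t$ when $s\uparrow t$, and on the path before $s$ when $t\downarrow s$.

\emph{The generator.} For $g\in\gU_0$, let $(t-s)\Phi(s,t)$ be the mean of
\[
-\eta[s]\,g[t]\,\Delta f
=-g[t]\big(\Delta(\eta f)-f[t]\Delta\eta\big)
=\eta[s]\big(f[s]\Delta g-\Delta(fg)\big).
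\]
The second and third forms give, respectively,
\begin{align*}
\lim_{s\uparrow t}\Phi(s,t)&=\big\langle p_t\big(\gD^-(\eta f)-f\gD^-\eta\big)_t,\ g\big\rangle,\\
\lim_{t\downarrow s}\Phi(s,t)&=\ip{\varphi_sf,\gL_sg}-\ip{\varphi_s,\gL_s(fg)}=\ip{\varphi_s\gK_{T-s}f,\ g},
\end{align*}
where the last equality is the definition \eqref{eq:K}. By Lemma~\ref{lem:count}, outside a countable set of times these limits agree for all $g\in\gU_0$ at once. As $\gU_0$ separates $L^1(\mu)$, dividing by $p_t$ gives \eqref{eq:gen}.

\emph{The loss.} With $\rho=\eta[s]/\eta[t]$, let $(t-s)\Phi(s,t)$ be the mean of
\[
\rho-1-\log\rho
=-\eta^{-1}[t]\,\Delta\eta+\Delta\log\eta
=\eta[s]\,\Delta(\eta^{-1})+\Delta\log\eta .
\]
The limit as $s\uparrow t$ is the left side of \eqref{eq:loss} at time $t$, and the limit as $t\downarrow s$ is the right side at time $s$. Lemma~\ref{lem:count} gives \eqref{eq:loss}. Both integrands are limits of conditional expectations of $(\rho-1-\log\rho)/(t-s)\ge0$, so they are nonnegative.
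\end{proof}

\subsection{Change of Measure}

We use two textbook facts.
\begin{itemize}
\item[(F1)] \emph{Fundamental theorem of calculus.} Let $m$ be continuous on $[a,b]$, with a finite right derivative $m'$ at every point of $[a,b)$. If $m'$ is bounded on one side by an integrable function, then $m'$ is integrable and $m(b)-m(a)=\int_a^bm'$.\footnote{This is proved as in \citet[Theorem~7.21]{rudin1987}. Say that $w=\max(m',-n)$ is integrable. Choose a lower semicontinuous $v>w$ with $\int v\le\int w+\varepsilon$. The continuous function $m-\int_a^{\cdot}v$ has negative upper right derivative everywhere, so it is nonincreasing. Letting $\varepsilon\to0$ and $n\to\infty$ gives $m(b)-m(a)\le\int m'$. Hence $m'$ is integrable, and the same inequality applies to $-m$.}
\item[(F2)] \emph{Product rule.} If a c\`adl\`ag process $X$ has drift $a$, and $V$ is adapted with absolutely continuous paths and bounded $V_0$, then $XV$ has drift $aV+XV'$. This is integration by parts, which has no covariation term here \citep[Section~I.4]{jacod2003}.
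\end{itemize}
For a function $k$ of time and state, write $\cev k_t=k_{T-t}(\cev x_t)$. Call $k$ \emph{integrable} if $\E\int_0^T|\cev k_t|\,\dif t<\infty$.

\begin{lemma}[Dynkin's Formula]\label{lem:dynkin}
If $k$ is regular and $\gD^-k$ is bounded on one side by an integrable function, then $\gD^-k$ is integrable and $\cev k_t-\int_0^t\cev{(\gD^-k)}_s\,\dif s$ is a martingale. This applies to $k=\log\eta$, and to $k=\eta f$ for every $f\in\gU$.
\end{lemma}

\begin{proof}
For $A\in\cev\gF_r$, the function $m(t)=\E[\mathbf 1_A\cev k_t]$ is continuous on $[r,T]$, because there are no jumps at fixed times. By \eqref{eq:nelson}, its right derivative is $\E[\mathbf 1_A\cev{(\gD^-k)}_t]$, so (F1) applies. Taking $r=0$ and $A$ the whole space gives the integrability. General $A$, with Fubini's theorem, gives the martingale property.

By Assumptions~\ref{ass:U} and~\ref{ass:eta}, this covers $f$ and $\eta$, and hence $\eta+f$. Inserting the tangent-line inequalities for the square and the logarithm into \eqref{eq:nelson} gives, almost everywhere,
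\[
\gD^-(k^2)\ge2k\,\gD^-k,\qquad \gD^-\log\eta\le\eta^{-1}\gD^-\eta .
\]
So it also covers $\log\eta$ and each square in $2\eta f=(\eta+f)^2-\eta^2-f^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c=\eta^{-1}\gD^-\eta$. It is integrable by Lemma~\ref{lem:dynkin}, and $c\le C$ for some constant $C\ge0$. Write $Z_t=\cev\eta_tV_t$, so that $V'_t=-\cev c_tV_t$. For $f\in\gU$, Lemma~\ref{lem:dynkin}, (F2), and \eqref{eq:gen} show that
\begin{equation}\label{eq:drift}
Z_tf(\cev x_t)\quad\text{has drift}\quad V_t\big(\gD^-(\eta f)-f\gD^-\eta\big)_{T-t}(\cev x_t)=Z_t\,\gK_tf(\cev x_t).
\end{equation}

\emph{The measure.} Taking $f=1$ shows that $Z$ is a strictly positive local martingale with $Z_0=1$, so $\E Z_T\le1$ by Fatou's lemma. Since $c\le C$,
\[
\sup_{t\le T}Z_t\le\|\eta\|_\infty\|\eta^{-1}\|_\infty\,e^{CT}Z_T .
\]
A local martingale dominated by an integrable variable is a martingale. Thus $\Q$ is a probability measure with density $Z_t$ on $\cev\gF_t$. It is equivalent to $\P$ because $Z_T>0$, and $\cev x_0$ keeps the law $p_T$ because $Z_0=1$.

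\emph{The dynamics.} For a bounded functional $G$ of $(\cev x_s)_{s\ge t}$, Bayes' rule gives
\[
\E_\Q[G\mid\cev\gF_t]=\E[G\,Z_T/Z_t\mid\cev\gF_t].
\]
Since $Z_T/Z_t$ is also a functional of $(\cev x_s)_{s\ge t}$, the right side depends only on $\cev x_t$. So $\cev x$ is Markov under $\Q$. By (F2), the process $Z_t\int_0^t\gK_sf(\cev x_s)\,\dif s$ has the same drift as in \eqref{eq:drift}. Subtracting, we find that
\[
Z_t\left(f(\cev x_t)-\int_0^t\gK_sf(\cev x_s)\,\dif s\right)
\]
is a local martingale under $\P$. By Bayes' rule, the expression in parentheses is a local martingale under $\Q$.

\emph{The divergence.} By Lemma~\ref{lem:dynkin} for $\log\eta$,
\[
\E[-\log Z_t]=\E\int_0^t\cev c_s\,\dif s-\E\big[\log\cev\eta_t-\log\cev\eta_0\big]
=\int_{T-t}^T\E\big(\eta^{-1}\gD^-\eta-\gD^-\log\eta\big)[s]\,\dif s,
\]
and this is finite. It is the first line of \eqref{eq:KL}. The second line follows from \eqref{eq:loss} and Tonelli's theorem.
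\end{proof}

\begin{remark}[Right Generator]\label{rem:right}
If $\cev\gL\eta$ is bounded on both sides, the difference quotients under $\Q$ also converge in $L^\infty$. Put $\delta=f(\cev x_{t+h})-f(\cev x_t)$. Then $Z_{t+h}/Z_t=\eta_{T-t}(\cev x_{t+h})/\eta_{T-t}(\cev x_t)+O(h)$, and $\E[\delta^2\mid\cev\gF_t]=O(h)$ because $f,f^2\in\gU$. Therefore
\[
h^{-1}\E_\Q[\delta\mid\cev\gF_t]\to\Big(\eta_{T-t}^{-1}\big(\cev\gL_t(\eta_{T-t}f)-f\cev\gL_t\eta_{T-t}\big)\Big)(\cev x_t).
\]
By \eqref{eq:gen}, the limit is $\gK_tf(\cev x_t)$ for all but countably many $t$.
\end{remark}

\subsection{Error Bounds}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
The estimated backward process is $\cev x$ under the measure $\dif\Q'=(q_0/p_T)(\cev x_0)\,Z_T\,\dif\P$. Hence $\KL(\P\|\Q')=\KL(p_T\|q_0)+\mathfrak L[\eta]$. The data-processing inequality, applied to $\cev x_T$, gives the first bound. Applied to $(\cev x_0,\cev x_\kappa,\dots,\cev x_T)$, it gives the same bound for the laws on the grid. Replacing the $T/\kappa$ transitions $q$ by $\widehat q$ increases that divergence by at most $(T/\kappa)\,C\kappa^{1+r}$. Projecting onto the last coordinate gives the second bound.
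\end{proof}

\end{document}
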